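# Maximin Control with Horizon-Free Error in Polynomial Time for Finite Controllable Systems with Uncertain Gain

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the gain of a deterministic system is described by an imprecise probability model, Bellman's equation fails for the maximin criterion. We show that controllability makes this criterion tractable, up to an error with no further dependence on the horizon or the state space. Consider a finite system that can be steered between any two admissible trajectories in $\tau$ steps, and whose gains at any one stage differ by at most $\gamma$. Let the uncertainty be a polytope of probabilities on a finite set, under which the expected stage gains span a space of dimension $d$. We give a deterministic algorithm, polynomial in the whole input including $d$, that finds a path within $O(d^2\log(d+1))\,\tau\gamma$ of the maximin value. Unless P = NP, the error must grow at least linearly with $d$, and controllability cannot be dropped. The underlying rounding theorem also divides a necklace with $d$ colours fairly between two thieves in polynomial time with at most $4d^2+2d$ cuts, whatever its length.

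*Key words:* optimal control, dynamic programming, imprecise probabilities, maximinity, controllability, necklace splitting

## 1 Introduction to the Problem

A controller who does not know the probability distribution of his gains may wish to maximise the smallest expected gain that is compatible with his information. De Cooman and Troffaes [1] examined this *maximin* criterion for deterministic discrete-time systems. They showed that, unlike maximality and E-admissibility, it violates the principle of optimality. They recovered the principle under an additivity assumption that separates the uncertainties of the different stages. Huntley and Troffaes [2] found the same failure in decision trees. Neither result tells us how to proceed when one unknown quantity affects the gains at all stages.

As an example, take a machine with two modes. Exactly one of them earns a unit per time step, we do not know which, and every change of mode costs a unit. Staying in one mode for $N$ steps guarantees nothing. Alternating hedges the uncertainty, but the changes consume the earnings. A single change half-way guarantees about $N/2$. A good maximin control must therefore mix several plans while rarely switching between them. When the gains vary with time and there are many unknown quantities, it is far from clear where the switches should go.

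This leads to two questions. Can a mixture of plans be replaced by a single path, at a loss that stays bounded as the horizon grows? And can that path be found efficiently? For systems that can move from one plan to another in bounded time, classical theorems on the division of measures [3,4] lead to a positive answer to the first question. Their proofs are topological, however, and a direct search for the switching times takes $N^{\Omega(d)}$ steps when $d$ expected gains have to be matched.

We answer the second question. The best mixture is obtained by linear programming in Section 2. Section 3 contains the main step, a polynomial-time rounding theorem with $O(d^2)$ switches. In Section 4 we use it to compute a path whose lower expected gain is within
$$\varepsilon=(4d^2+3d)\,\lceil\log_2(d+1)\rceil\,\tau\gamma \tag{1}$$
of the maximin value. The result concerns finite $\tau$-controllable systems with polyhedral uncertainty; $\tau$, $\gamma$ and $d$ are defined below. We also prove that a polynomial dependence on $d$ is unavoidable unless P = NP. A numerical example follows in Section 5.

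Three lines of earlier work are relevant. Without controllability, our problem is the min–max shortest path problem. It is NP-hard for two scenarios [5], its approximation schemes have a running time exponential in the number of scenarios [6], and it is hard to approximate when that number is unbounded [7]. At the other extreme, when the stages are not coupled by a state, the Shapley–Folkman lemma gives horizon-free bounds that can be attained efficiently [8,9].

Closest to our method is the work on necklace splitting. A necklace with $d$ colours can be halved with $d$ cuts [3,10], but finding these cuts is PPA-complete [11]. The best polynomial-time guarantee we know of is due to Alon and Graur [12]: $O(d\log n)$ cuts for $n$ beads. Their bisection method leads to a control error that grows with $\log N$. We use it for short inputs, and a new localisation step once the length is exponential in $d$. To our knowledge, the result is the first polynomial-time algorithm whose number of cuts is polynomial in $d$ alone.

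We now fix the setting, which is a finite version of that in [1].

### 1.1 The System

The state evolves according to
$$x_{k+1}=f(x_k,u_k,k),\qquad k=0,\dots,N-1,$$
from a given initial state $x_0$. The sets $\mathcal X_k$ of admissible states and $\mathcal U_k$ of admissible controls are finite.

### 1.2 Paths

A *path* $\pi$ is a sequence of $N$ admissible controls that leads from $x_0$ through admissible states only. We assume that there is at least one. A *transition* is a triple $(x_k,u_k,k)$, or a final pair $(x_N,N)$, that occurs on some path. Each path thus has one transition at each of the times $0,\dots,N$.

**Definition 1** *Let $\tau\ge1$ be an integer. The system is $\tau$-controllable if, for all paths $\pi,\pi'$ and all $k\le N-\tau$, there are $\tau$ admissible controls that lead through admissible states from the state of $\pi$ at time $k$ to the state of $\pi'$ at time $k+\tau$.*

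Such controls can be found by a graph search. For example, time-invariant dynamics with a strongly connected aperiodic transition graph, and no further constraints, are $\tau$-controllable for a $\tau$ that does not depend on $N$.

### 1.3 The Gain Function

Let $\Omega$ be a finite set of states of the world. A *gamble* is a real function on $\Omega$. Every transition $e$ yields a gain gamble $g_e$. We write $g_k(\pi)$ for the gain of the transition of $\pi$ at time $k$, and
$$J(\pi)=\sum_{k=0}^N g_k(\pi)$$
for the total gain. The uncertainty is a non-empty polytope $\mathcal M$ of probability mass functions on $\Omega$, each identified with its expectation operator $P$. The associated coherent lower prevision [13] is $\underline P(X)=\min_{P\in\mathcal M}P(X)$. We assume no independence between the stages.

**Definition 2** *The gains have* spread *at most $\gamma$ if $|g_e(\omega)-g_{e'}(\omega)|\le\gamma$ for all $\omega$ and all transitions $e,e'$ at the same time. The* rank *$d$ is the dimension of the linear span of the vectors $(P(g_e))_e$, $P\in\mathcal M$.*

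We exclude the trivial case $d=0$. Clearly $d\le\dim\mathcal M+1\le|\Omega|$. If the gains are affine functions of $r$ unknown parameters, then $d\le r+1$ for every $\mathcal M$.

The input consists of tables for the dynamics and the gains at all times, together with the vertices of $\mathcal M$ or linear inequalities that describe it. All numbers are rational. *Polynomial time* means deterministic time polynomial in the length of this input; in particular, $d$ is not a constant. We use freely that an optimal vertex of a rational polytope, and points spanning its affine hull, can be computed in polynomial time [14].

We can therefore compute $P_1,\dots,P_d\in\mathcal M$ whose vectors form a basis of the span in Definition 2. For every linear combination $X$ of the gambles $g_e$,
$$P_1(X)=\dots=P_d(X)=0\quad\Longrightarrow\quad P(X)=0\text{ for all }P\in\mathcal M. \tag{2}$$

## 2 Optimality Criteria

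### 2.1 Maximinity and Maximality

The *maximin value* is $\underline V=\max_\pi\underline P(J(\pi))$, and it is attained by the $\underline P$-maximin paths of [1]. A path $\pi$ is strictly preferred to $\pi_0$ whenever $\underline P(J(\pi)-J(\pi_0))>0$, and in that case $\pi_0$ is not $\underline P$-maximal.

For a single $P\in\mathcal M$, the value $V(P)=\max_\pi P(J(\pi))$ is given by the classical Bellman equation. Evidently $\underline V\le V(P)$.

### 2.2 Mixtures

A *mixture* consists of paths $\pi_1,\dots,\pi_m$ and positive rational weights $\alpha_1,\dots,\alpha_m$ with sum one. Its gain is $Y=\sum_i\alpha_iJ(\pi_i)$. The following fact is standard.

**Lemma 3** *Given a rational gamble $Z$, one can compute in polynomial time a mixture with gain $Y$, and some $P^*\in\mathcal M$, such that*
$$\underline P(Y-Z)=V(P^*)-P^*(Z).$$
*Every path in this mixture maximises the $P^*$-expected gain.*

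**PROOF.** The transitions are the arcs of an acyclic network whose source-to-sink paths are our paths. Its unit flows $\varphi$ are the convex combinations of paths, and such a decomposition can be computed in polynomial time. By the minimax theorem,
$$\max_\varphi\min_{P\in\mathcal M}P\Big(\sum_e\varphi_eg_e-Z\Big)=\min_{P\in\mathcal M}\big(V(P)-P(Z)\big).$$
Dualising the inner problem turns either side into a linear programme of polynomial size. Their solutions give $Y$ and $P^*$. Finally, $P^*(Y-Z)\ge\underline P(Y-Z)$ gives $P^*(Y)\ge V(P^*)$, so each path of the mixture attains $V(P^*)$. ∎

## 3 Rounding with Few Cuts

Throughout this section we are given vectors $v_1,\dots,v_n\in\mathbb Q^d$. For $y\in[0,1]^n$ we put $\Sigma(y)=\sum_ty_tv_t$, and for a set $B$ of positions, $v(B)=\sum_{t\in B}v_t$. A *jump* of $y$ is an index $t$ with $y_t\ne y_{t+1}$. A position $t$ is *open* if $0<y_t<1$. We want to remove nearly all open positions while keeping $\Sigma(y)$ equal to a fixed target $z$, and while creating few jumps.

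### 3.1 Partial Solutions

A set $C\subseteq\{1,\dots,n-1\}$ of *cuts* divides the positions into *blocks*: $t$ and $t+1$ lie in the same block if and only if $t\notin C$.

**Definition 4** *A* partial solution *is a pair $(y,C)$ such that $y\in[0,1]^n$ is constant on each block of $C$ and $\Sigma(y)=z$. A block is* open *if its positions are.*

**Lemma 5** *From a partial solution $(y,C)$, one linear programme produces a partial solution $(y',C)$ that keeps all zeros and ones of $y$, and whose open blocks $B$ have linearly independent sums $v(B)$. In particular, it has at most $d$ open blocks.*

**PROOF.** Consider the polytope of all $w\in[0,1]^n$ that are constant on the blocks, keep the zeros and ones of $y$, and satisfy $\Sigma(w)=z$. Let $y'$ be a vertex. A linear dependence between the sums of its open blocks would allow us to move $y'$ in two opposite directions inside the polytope, which is impossible. ∎

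### 3.2 Existence of a Good Completion

We need the theorem of Hobby and Rice [3]: *for an integrable map $F\colon[0,n]\to\mathbb R^d$, one can divide $[0,n]$ at no more than $d$ points so that some union $S$ of the pieces satisfies $\int_SF=\frac12\int_0^nF$.* The next proof adapts the halving argument of Stromquist and Woodall [4], allowing a different ratio on each block.

Identify position $t$ with the interval $(t-1,t]$, and let $v(s)=v_t$ on that interval. Blocks then become intervals too. An *inner jump* of a step function is a point in the interior of a block at which its one-sided limits differ.

**Lemma 6** *For every partial solution $(y,C)$ there is a step function $\phi\colon[0,n]\to\{0,1\}$ with at most $2d$ inner jumps that agrees with $y$ outside the open blocks and satisfies $\int\phi v=z$.*

**PROOF.** Let $\Phi$ be the class of $\{0,1\}$-valued step functions that agree with $y$ outside the open blocks and have at most $2d$ inner jumps. Put $R=\{\int\phi v:\phi\in\Phi\}$. This set is compact: there are finitely many patterns of values, and for each pattern the integral depends continuously on the weakly ordered jump points.

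Suppose that there are $p$ open blocks. For $\lambda\in[0,1]^p$, let $\phi_\lambda$ equal $\lambda_j$ on the $j$-th open block and agree with $y$ elsewhere. The map $r(\lambda)=\int\phi_\lambda v$ is affine, and $z$ lies in its range.

Let $\phi\in\Phi$ and $a\in\{0,1\}^p$. Apply the Hobby–Rice theorem to $F=(\phi-\phi_a)v$ to obtain a set $S$. Let $\phi'$ equal $\phi$ on $S$ and $\phi_a$ off $S$, and let $\phi''$ equal $\phi_a$ on $S$ and $\phi$ off $S$. Then
$$\int\phi'v=\int\phi''v=\tfrac12\Big(\int\phi v+r(a)\Big).$$
We count the inner jumps of $\phi'$ and $\phi''$ together. Each of the at most $d$ division points contributes at most two. Any other point contributes one if it is an inner jump of $\phi$, and none otherwise. The total is at most $4d$, so one of $\phi'$ and $\phi''$ belongs to $\Phi$.

Thus $r(\lambda)\in R$ implies $r((\lambda+a)/2)\in R$ for every $a\in\{0,1\}^p$. Since $r(0)\in R$, we obtain $r(\lambda)\in R$ for all $\lambda\in[0,1)^p$ with dyadic coordinates. By compactness, $R$ contains the whole range of $r$. ∎

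### 3.3 Localisation

We shall not compute the function $\phi$. We only guess roughly where its jumps lie, and test each guess by a linear programme. A wrong guess may pass this test. The next lemma shows that any guess that passes is good enough.

Define the *inner variation* of $w\in[0,1]^n$ by
$$T_C(w)=\sum_{1\le t<n,\ t\notin C}|w_{t+1}-w_t|.$$

**Lemma 7** *Let $w\in[0,1]^n$ satisfy $\Sigma(w)=z$ and $T_C(w)\le2d$. One linear programme produces a partial solution $(w',C')$ that keeps all zeros and ones of $w$, has at most $d$ open blocks, and satisfies $C\subseteq C'$ and $|C'\setminus C|\le4d$.*

**PROOF.** Let $Q$ be the polytope of all $b\in[0,1]^n$ such that

- $\Sigma(b)=z$;
- $b_t=w_t$ whenever $w_t\in\{0,1\}$;
- for $t\notin C$, we have $b_t\le b_{t+1}$ if $w_t\le w_{t+1}$, and $b_t\ge b_{t+1}$ if $w_t\ge w_{t+1}$.

It contains $w$, and $T_C$ is linear on it. Let $w'$ be a vertex that minimises $T_C$, so that $T_C(w')\le2d$.

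Call a *plateau* a maximal run of consecutive positions, within one block of $C$, on which $w'$ has a common value in $(0,1)$. Suppose that there are more than $d$ plateaus $H$. Then there is a non-trivial relation $\sum_H\delta_Hv(H)=0$. Add $s\delta_H$ to $w'$ on each plateau $H$. This preserves $\Sigma$, all zeros and ones, and every equality $w'_t=w'_{t+1}$ with $t\notin C$. For small $|s|$ it also preserves all strict inequalities. The result therefore lies in $Q$ for both signs of $s$, which contradicts that $w'$ is a vertex.

Let $C'$ consist of $C$ and the jumps of $w'$. Its open blocks are precisely the plateaus. A jump outside $C$ either passes between $0$ and $1$, or lies at an end of a plateau. There are at most $T_C(w')\le2d$ jumps of the first kind, and at most $2d$ of the second. ∎

**Proposition 8 (Localisation)** *Let $q$ and $\ell$ be positive integers, and let $(y,C)$ be a partial solution with at most $d$ open blocks and at most $2dq\ell$ open positions. By solving at most $(8q)^{2d}+1$ linear programmes, one obtains a partial solution with at most $d$ open blocks, at most $2d\ell$ open positions, and at most $4d$ additional cuts.*

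**PROOF.** List the open positions in increasing order, and divide the list into $2dq$ consecutive groups of at most $\ell$ positions each. Empty groups are allowed. A *guess* consists of

- a choice of $2d$ groups, whose union we call $W$;
- a value $0$ or $1$ for each open position outside $W$, where any two such positions that are adjacent and in the same block receive the same value.

The open blocks divide the list into at most $d$ runs, and deleting a group increases the number of runs by at most one. The number of guesses is therefore at most
$$\binom{2dq}{2d}2^{3d}\le(\mathrm eq)^{2d}2^{3d}\le(8q)^{2d}.$$

For each guess, minimise $T_C(w)$ over all $w\in[0,1]^n$ that satisfy $\Sigma(w)=z$, keep the zeros and ones of $y$, and take the guessed values. With one auxiliary variable for each absolute value, this is a linear programme.

We claim that some guess gives a minimum of at most $2d$. Take $\phi$ from Lemma 6, and put $w_t=\int_{t-1}^t\phi$. Then $\Sigma(w)=z$, and $w$ keeps the zeros and ones of $y$. Moreover,
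$$T_C(w)\le\int_0^1\sum_{t\notin C}|\phi(t+s)-\phi(t-1+s)|\,ds\le2d,$$
because for almost every $s$ the sum is at most the number of inner jumps. Each inner jump lies in the interval $(t-1,t]$ of exactly one position $t$, and that position is open. Choose $2d$ groups whose union $W$ contains all these positions. For open $t\notin W$ we then have $w_t\in\{0,1\}$. If $t+1\notin W$ lies in the same block as $t$, then $\phi$ has no jump in $(t-1,t+1)$, so $w_t=w_{t+1}$. Hence $w$ agrees with a guess, which proves the claim.

Now take any guess whose minimum is at most $2d$, and apply Lemma 7 to a minimiser. All open positions of the result lie in the set $W$ of that guess, and $|W|\le2d\ell$. ∎

The bound on the number of open positions shrinks by a factor $q$, while the price of $4d$ cuts does not depend on $q$.

### 3.4 The Rounding Theorem

**Theorem 9 (Rounding)** *Given $v_1,\dots,v_n\in\mathbb Q^d$ and a rational $y\in[0,1]^n$, one can compute in polynomial time some $y'\in[0,1]^n$ such that*

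*(i) $\Sigma(y')=\Sigma(y)$;*

*(ii) the vectors $v_t$ at the open positions of $y'$ are linearly independent, so there are at most $d$ such positions;*

*(iii) at most $4d^2+2d$ jumps of $y'$ are not jumps of $y$.*

*More generally, for each positive integer $L$ the bound in (iii) can be replaced by $4dL+2d$, at the cost of solving $O(L\,2^{8d}n^{2d/L})$ linear programmes of polynomial size.*

**PROOF.** Put $z=\Sigma(y)$, let $C$ be the set of jumps of $y$, and apply Lemma 5.

We prove the general statement first. Let $q=\lceil n^{1/L}\rceil\le2n^{1/L}$. There are at most $n\le2dq^L$ open positions. Apply Proposition 8 with $\ell=q^{L-1},q^{L-2},\dots,1$ in turn. This adds at most $4dL$ cuts and leaves at most $2d$ open positions. At most $2d$ further cuts make each open position a block by itself. A last application of Lemma 5 then gives (ii). The number of linear programmes follows from $(8q)^{2d}\le2^{8d}n^{2d/L}$.

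The coefficients of all these programmes are $0$, $\pm1$, or coordinates of $z$ and the $v_t$. Earlier solutions only determine which constraints are present. The sizes of the numbers therefore do not accumulate from one step to the next.

For the polynomial-time statement, we distinguish two cases. If $n>2^{4d}$, take $L=d$. Then $2^{8d}<n^2$, so $O(dn^4)$ linear programmes suffice.

If $n\le2^{4d}$, use bisection as in [12]. Cut each open block with more than one position into halves, as evenly as possible, and apply Lemma 5. Such a round adds at most $d$ cuts. After $j$ rounds every open block has at most $\lceil n/2^j\rceil$ positions. After $4d$ rounds, and at most $4d^2$ cuts, all open blocks are therefore single positions with linearly independent vectors. ∎

### 3.5 Necklace Splitting

**Corollary 10** *The following can be computed in polynomial time.*

*(i) For an open necklace with $d$ colours, given bead by bead, in which the number of beads of each colour is divisible by $p$: a division among $p$ thieves, with at most $(p-1)(4d^2+2d)$ cuts, that gives all thieves equally many beads of each colour.*

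*(ii) For $d$ measures on an interval with explicitly given rational step densities, and a rational $\lambda\in[0,1]$: a set that carries exactly the fraction $\lambda$ of each measure and is formed with at most $4d^2+4d$ cuts.*

**PROOF.** For (i), let $v_t$ be the unit vector of the colour of bead $t$, and apply Theorem 9 to the constant sequence $1/p$. The open positions of $y'$ have distinct colours, and each coordinate of $\Sigma(y')$ is an integer. Hence there are no open positions. Give the beads with $y'_t=1$ to one thief, join the remaining beads in order, and repeat with $p-1$ thieves. Each later cut requires at most one new cut in the original necklace.

For (ii), let the positions be the intervals on which all densities are constant, and let $v_t$ list the measures of the $t$-th interval. Apply Theorem 9 to the constant sequence $\lambda$, and take the initial fraction $y'_t$ of each interval. Apart from the jumps of $y'$, this needs at most two cuts for each open position. ∎

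## 4 Maximin Control

### 4.1 From Mixtures to Schedules

Theorem 9 chooses between two alternatives at each position. Repeated use lets us choose between $m$ alternatives, which we call *labels*.

**Proposition 11** *Let $v_{t,i}\in\mathbb Q^d$ for $1\le t\le n$ and $1\le i\le m$, let $\alpha$ be a positive rational probability vector on the labels, and put $D=\lceil\log_2m\rceil$. One can compute in polynomial time probability vectors $s_1,\dots,s_n$ on the labels such that*
$$\sum_{t,i}s_t(i)v_{t,i}=\sum_{t,i}\alpha_iv_{t,i}, \tag{3}$$
*at most $D(4d^2+2d)$ indices satisfy $s_t\ne s_{t+1}$, and all but at most $Dd$ of the $s_t$ are concentrated on one label.*

**PROOF.** For a non-empty set $S$ of labels, let $\alpha_S$ be $\alpha$ conditioned on $S$. If $|S|\ge2$, split $S$ into its first $\lceil|S|/2\rceil$ elements $S^0$ and the remainder $S^1$.

We proceed in $D$ rounds, during which some positions become *frozen*. An unfrozen position $t$ always has $s_t=\alpha_{S_t}$ for some set $S_t$. Initially $s_t=\alpha$ for all $t$, and no position is frozen.

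In a round, call $t$ *active* if it is unfrozen and $|S_t|\ge2$. For active $t$, put
$$y_t=\frac{\alpha(S_t^1)}{\alpha(S_t)},\qquad v_t=\sum_i\big(\alpha_{S_t^1}(i)-\alpha_{S_t^0}(i)\big)v_{t,i}.$$
For all other $t$, put $y_t=0$ and $v_t=0$. Let $y'$ be given by Theorem 9. At each active position, replace $s_t$ by $(1-y'_t)\alpha_{S_t^0}+y'_t\alpha_{S_t^1}$, and freeze $t$ if $0<y'_t<1$.

The left-hand side of (3) changes by $\Sigma(y')-\Sigma(y)=0$. Each round freezes at most $d$ positions, and after $D$ rounds every unfrozen position has a single label.

Call $t$ a *break* if $s_t\ne s_{t+1}$, or if exactly one of $t$ and $t+1$ is frozen. Initially there are none. If $t$ is not a break before a round, then $y_t=y_{t+1}$, and $t$ can become a break only if $y'_t\ne y'_{t+1}$. Each round therefore creates at most $4d^2+2d$ breaks.

Finally, the input of each round is computed from $\alpha$, the $v_{t,i}$ and the sets $S_t$ alone. It therefore has polynomial size. ∎

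### 4.2 From Schedules to Paths

**Theorem 12** *Consider a finite $\tau$-controllable system as in Section 1, with rank $d$ and spread at most $\gamma$, and let $\varepsilon$ be given by (1). From any mixture with gain $Y$, one can compute in polynomial time a single path $\pi$ such that*
$$|P(J(\pi))-P(Y)|\le\varepsilon\qquad\text{for all }P\in\mathcal M.$$
*All but at most $(4d^2+2d)\lceil\log_2(d+1)\rceil\tau$ transitions of $\pi$ belong to paths of the mixture.*

**PROOF.** Consider the polytope of weight vectors that preserve $P_1(Y),\dots,P_d(Y)$. A vertex of it has at most $d+1$ positive weights, and by (2) it preserves $P(Y)$ for all $P\in\mathcal M$. We may therefore assume that the mixture has $m\le d+1$ paths $\pi_1,\dots,\pi_m$.

Apply Proposition 11, with the times $k=0,\dots,N$ as positions, to the vectors
$$v_{k,i}=\big(P_1(g_k(\pi_i)),\dots,P_d(g_k(\pi_i))\big).$$
Put $G_k=\sum_is_k(i)g_k(\pi_i)$. By (2) and (3),
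$$P\Big(\sum_{k=0}^NG_k\Big)=P(Y)\qquad\text{for all }P\in\mathcal M. \tag{4}$$

Let $\sigma_k$ be the least label to which $s_k$ gives positive mass. We construct $\pi$ forwards in time, keeping a current label that is initially $\sigma_0$. Suppose that at time $k$ the current label is $i$, and that the system is in the state of $\pi_i$. There are three cases.

(a) If $i=\sigma_k$, use the transition of $\pi_i$ at time $k$. Stop if $k=N$, and otherwise continue at time $k+1$.

(b) If $i\ne\sigma_k$ and $k+\tau\le N$, steer the system to the state of $\pi_{\sigma_{k+\tau}}$ at time $k+\tau$. Continue there with the label $\sigma_{k+\tau}$.

(c) If $i\ne\sigma_k$ and $k+\tau>N$, follow $\pi_i$ to the end.

By controllability this defines a path. Cases (b) and (c) can occur only directly after case (a), and hence only at times $k$ with $s_k\ne s_{k-1}$. Each occurrence covers at most $\tau$ transitions. Together they cover at most $D(4d^2+2d)\tau$ transitions, which proves the last assertion.

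If time $k$ is handled by case (a) and $s_k$ is concentrated on one label, then $g_k(\pi)=G_k$. At any other time, $|g_k(\pi)-G_k|\le\gamma$ pointwise. The number of these other times is at most
$$D(4d^2+2d)\tau+Dd\le(4d^2+3d)\lceil\log_2(d+1)\rceil\tau.$$
So $|J(\pi)-\sum_kG_k|\le\varepsilon$ pointwise, and (4) completes the proof. ∎

### 4.3 Maximinity and Maximality

Both corollaries below are under the assumptions of Theorem 12.

**Corollary 13 (Maximin Control)** *One can compute in polynomial time a path $\pi$ and some $P^*\in\mathcal M$ such that*
$$V(P^*)-\varepsilon\le\underline P(J(\pi))\le\underline V\le V(P^*).$$
*At all but at most $(4d^2+2d)\lceil\log_2(d+1)\rceil\tau$ times, the control of $\pi$ attains the maximum in the classical Bellman equation for $P^*$.*

**PROOF.** Lemma 3 with $Z=0$ gives a mixture with $\underline P(Y)=V(P^*)$. Theorem 12 turns it into a path with $\underline P(J(\pi))\ge\underline P(Y)-\varepsilon$. The paths of the mixture are optimal for $P^*$, so each of their controls attains the maximum in Bellman's equation. ∎

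The probability $P^*$ is a certificate for the quality of $\pi$, and one ordinary backward recursion checks it. Applying the control of $\pi$ at each state and time that $\pi$ visits realises the path from $x_0$ by state feedback.

**Corollary 14** *Given a path $\pi_0$, one can compute in polynomial time either a path that is strictly preferred to $\pi_0$, or some $P^*\in\mathcal M$ with $P^*(J(\pi_0))\ge V(P^*)-\varepsilon$. If $\pi_0$ is $\underline P$-maximal, the second outcome occurs.*

**PROOF.** Apply Lemma 3 with $Z=J(\pi_0)$. If $V(P^*)-P^*(Z)\le\varepsilon$, return $P^*$. Otherwise $\underline P(Y-Z)>\varepsilon$, and the path of Theorem 12 satisfies $\underline P(J(\pi)-Z)>0$. ∎

### 4.4 What Cannot Be Improved

We use the fact that, for some $\delta>0$, it is NP-hard to approximate a minimum vertex cover of a cubic graph within a factor $1+\delta$ [15].

**Theorem 15** *Assume that* P ≠ NP.

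*(i) There is a constant $c>0$ such that no polynomial-time algorithm always finds a path with $\underline P(J(\pi))\ge\underline V-c\,d\,\tau\gamma$, even for systems with two states and $\tau=\gamma=1$.*

*(ii) If controllability is not assumed, there is no polynomial $p$ for which a polynomial-time algorithm always finds a path with $\underline P(J(\pi))\ge\underline V-p(d)\gamma$.*

**PROOF.** Take a cubic graph with $n$ vertices, edge set $E$, and minimum vertex cover size $\kappa$. Let $\Omega=E\cup\{*\}$, and let $\mathcal M$ contain all probabilities on $\Omega$, so that $\underline P(X)=\min X$. In both constructions below, $d\le|E|+1\le4\kappa$. States and controls lie in $\{0,1\}$, we start from $x_0=0$, and time is divided into one window for each vertex.

For (i), give each window $n+1$ steps, and let $x_{k+1}=u_k$. A step with $u_k=0$ earns nothing. A step with $u_k=1$ earns one unit at each edge incident with the vertex of its window. In addition, it costs one unit at every $\omega$ if it is the first step of its window or if $x_k=0$. The final gain is $-(n+1)$ on $E$ and $0$ at $*$. This system is $1$-controllable and has spread at most $1$.

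For a path $\pi$, let $S$ be the set of vertices in whose windows it uses the control $1$. Then $J(\pi)(*)\le-|S|$. If $S$ misses an edge, the gain at that edge is at most $-(n+1)$. Conversely, using the control $1$ throughout the windows of a cover $S$, and nowhere else, gives $\underline P(J(\pi))=-|S|$. Hence $\underline V=-\kappa$. A path within $cd$ of this value yields a cover of size at most $\kappa+cd\le(1+4c)\kappa$: take $S$ if it is a cover, and all vertices otherwise. So $c=\delta/4$ will do.

For (ii), choose a positive integer $T$ of polynomial magnitude that exceeds $p(j)$ for $1\le j\le|E|+1$. Give each window $(n+1)T$ steps. Let $x_{k+1}=u_k$ at the first step of a window, and $x_{k+1}=x_k$ at the others. A step with $x_{k+1}=0$ earns nothing. A step with $x_{k+1}=1$ earns one unit at each incident edge, and costs $1/(n+1)$ at every $\omega$. The final gain is $-(n+1)T$ on $E$ and $0$ at $*$. We may again take $\gamma=1$.

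Let $S$ be the set of vertices whose windows begin with the control $1$. The lower expected gain is $-T|S|$ if $S$ is a cover, and at most $-(n+1)T$ otherwise. Any path within less than $T$ of $\underline V=-T\kappa$ thus yields a minimum cover. ∎

## 5 A Numerical Example

We return to the machine with two modes, now with gains that vary in time. Let $N=300$, $x_0=0$ and $x_{k+1}=u_k\in\{0,1\}$. There are two states of the world, so gambles are pairs, and $\mathcal M$ contains all probabilities. The control $0$ always earns $(1,0)$. The control $1$ earns $(0,5)$ for $100\le k<200$, and nothing at other times. A change of mode costs one unit, and the final gain is zero. Here $\tau=1$ and $d=2$.

Under $P^*=(0.83,0.17)$, a step in mode $0$ is worth $0.83$, and a productive step in mode $1$ is worth $0.85$. The hundred productive steps together just pay for two changes. There are therefore exactly two optimal paths. The path $\pi_1$ stays in mode $0$ and has gain $(300,0)$. The path $\pi_2$ uses mode $1$ for $100\le k<200$ and has gain $(198,498)$. Their equal mixture has gain $(249,249)$, and $V(P^*)=249$. Although $P^*$ is least favourable, the paths that solve its Bellman equation guarantee at most $198$.

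The differences $v_k=g_k(\pi_2)-g_k(\pi_1)$ are $(-2,4)$ at $k=100$, $(-1,5)$ for $100<k<200$, $(-1,-1)$ at $k=200$, and zero elsewhere. Half their sum is $(-51,249)$. The indicator of $100\le k<150$ has exactly this sum and only two jumps, so it is a rounding of the kind that Theorem 9 provides. The construction in Theorem 12 turns it into the path that uses mode $1$ on those fifty steps. Its gain is $(248,248)$, which $P^*$ certifies to be within one unit of the maximin value.

For comparison, alternating between the modes during $100\le k<200$ also uses mode $1$ fifty times. It needs a hundred changes, and guarantees only $150$.

## 6 Conclusion

For finite controllable systems with polyhedral uncertainty, the failure of the principle of optimality does not prevent efficient maximin control. A path can be computed in polynomial time whose loss is bounded in terms of $d$, $\tau$ and $\gamma$ alone. At all but a bounded number of times, it follows the classical Bellman equation of one least favourable probability.

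The rounding theorem applies beyond control. Topology is used only to show that one of polynomially many linear programmes has a small optimal value. Every programme with a small value yields progress, whether or not it describes a solution supplied by the topological argument. This is what removes the length of the input from the number of cuts in necklace splitting.

We have not determined the best dependence on $d$. Unless P = NP, the smallest error attainable in polynomial time lies between the orders $d\,\tau\gamma$ and $d^2\log(d+1)\,\tau\gamma$. We also leave open whether $O(d)$ cuts can be found in polynomial time for every necklace.
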